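\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Reg}{\textup{\textsc{Reg}}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\db}{\bar\delta}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Regret of Online Convex Optimization\\ with Noisy Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with losses in $[0,1]$ on a convex body in $\R^d$. In $k$ of the $T$ rounds the learner may compare two points before playing, and each answer is wrong with an unknown probability $\delta$. \citet{DGLR26} proved a regret bound of $O(\min\{\sqrt{dT\ln T},\,dT\ln T/(k|1-2\delta|)\})$, which left a gap in both $d$ and $T$. We show that, for $T\ge d\ge2$, every $\delta$ and every budget $k\le0.99T$, the minimax regret is
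\[
\Theta\!\left(\frac{dT}{k|1-2\delta|}\,\ln\!\left(1+\frac{k|1-2\delta|}{\sqrt{dT}}\right)\right).
\]
The same algorithm goes below this rate when almost every round is probed and almost every answer is right. For $k=T$ and $\delta=0$ its regret is $O(d\sqrt{\ln T})$, in place of $O(d\ln T)$. This exponent is optimal: for all $k$ and $\delta$, our upper and lower bounds agree up to a factor $O(\ln\ln T)$ once $d\ge\ln\ln T$. The algorithm runs exponential weights on a tree of nets and uses probes to compare a point with its own ancestors.
\end{abstract}

\section{Introduction}\label{sec:intro}

In online convex optimization (OCO), a learner plays points $x_1,\dots,x_T$ of a convex set $K\subset\R^d$ against convex losses $f_1,\dots,f_T$, seeing each loss only after it has played. It aims to keep small the regret
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in K}\sum_{t=1}^Tf_t(u).
\]
A little advance information can take the regret far below the usual $\sqrt T$. \citet{BGIKM23} showed that one comparison of two points in every round makes it independent of $T$, under bounds on gradients and curvature. \citet{RCC24} showed that, with finitely many experts, a sublinear number of best-expert queries already helps. \citet{DGLR26} joined the two models. For arbitrary convex losses in $[0,1]$ and $k$ comparisons, each wrong with probability $\delta$, their main theorem is
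\begin{equation}\label{eq:old}
\E\,\Reg_T\le O\!\left(\min\left\{\sqrt{dT\ln T},\ \frac{dT\ln T}{k|1-2\delta|}\right\}\right).
\end{equation}
To our knowledge this is the best bound previously available in the model. Their lower bound has $\ln d$ in place of $d\ln T$, and is stated for $k=O(T\ln^{3/2}d/d)$. This leaves a question:
\begin{center}
\emph{How much of the factor $d\ln T$ must a learner with pairwise probes really pay?}
\end{center}
We answer it up to constants for all sublinear budgets and most linear ones, and we show that the answer changes when probing is nearly perfect.

\subsection{Our Model}

We use the model of \citet{DGLR26} without change. The set $K\subset\R^d$ is compact and convex with non-empty interior. An oblivious adversary fixes convex functions $f_1,\dots,f_T:K\to[0,1]$. No Lipschitz or curvature bound is assumed.

\begin{definition}[Noisy pairwise probe]
A probe of $y_1,y_2\in K$ in round $t$ names the point with the smaller value of $f_t$ with probability $1-\delta$, and the other point with probability $\delta$. The noise is independent across probes, and a fair coin settles ties.
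\end{definition}

\paragraph{Protocol.}
In each round the learner may first issue one probe, subject to a total budget of $k\le T$. It then plays any $x_t\in K$ and observes all of $f_t$. It knows $K$, $T$ and $k$, but not $\delta\in[0,1]$. By the \emph{minimax regret} we mean the best achievable worst-case expected regret on the hardest body $K\subset\R^d$.

\paragraph{Notation.}
We assume $T\ge d$, since otherwise \eqref{eq:old} does not improve on the trivial bound $T$. Put
\begin{gather*}
\db=\min\{\delta,1-\delta\},\qquad \beta=|1-2\delta|=1-2\db,\qquad \gamma=\frac{\beta k}{T},\\
J=\ln\Big(e+\frac Td\Big),\qquad \lambda=\ln\Big(e+\frac{\db T}{d}\Big),\qquad \rho=\frac\lambda J\in\Big[\frac1J,1\Big].
\end{gather*}
Thus $\gamma$ is the effective probing rate, and $\rho$ measures the noise on a logarithmic scale. Our basic rate is
\[
\Rate=\frac{dT}{k|1-2\delta|}\,\ln\!\left(1+\frac{k|1-2\delta|}{\sqrt{dT}}\right),
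\]
read as its limit $\sqrt{dT}$ when $\gamma=0$. Implicit constants are absolute unless stated otherwise, and $x_+=\max\{x,0\}$.

\subsection{Our Results and Technical Challenges}

\paragraph{Regret guarantees.}
One algorithm, which does not know $\delta$, achieves on every body
\begin{equation}\label{eq:up}
\E\,\Reg_T\le O\!\left(\Rate\cdot\Big(1-\frac kT+\sqrt\rho\Big)\right)
\end{equation}
(Theorem~\ref{thm:upper}). For every $d\ge2$ there is a body on which every algorithm, even one that knows $\delta$, can be forced to suffer
\begin{equation}\label{eq:low}
\E\,\Reg_T\ge\Omega\!\left(\Rate\cdot\Big(1-\frac kT+\rho+\frac{\rho^{1/2+14/d}}{\ln(e/\rho)}\Big)\right)
\end{equation}
(Theorem~\ref{thm:lower}). The bound \eqref{eq:up} implies \eqref{eq:old}, and the two theorems have the following consequences.
\begin{enumerate}
\item Fix $c>0$. If $k\le(1-c)T$, or if $\db\ge(d/T)^{1-c}$, the minimax regret is $\Theta(\Rate)$, with constants depending only on $c$. So the linear dependence on $d$ in the fast rate is necessary. A logarithm is necessary too, unlike for experts, and its argument is $1+k\beta/\sqrt{dT}$ rather than $T$.
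\item If $k/T\to1$ and $\rho\to0$, the minimax regret is $o(\Rate)$. For $k=T$ and $\delta=0$ it is $O(d\sqrt J)$, whereas \eqref{eq:old} gives $O(d\ln T)$.
\item If $d\ge\ln J$, then \eqref{eq:up} and \eqref{eq:low} differ by a factor $O(\ln(eJ))$ for all $k$ and $\delta$. In any fixed dimension $d\ge29$, the regret grows with $T$ even with a noiseless probe in every round. Hence the horizon-independent guarantee of \citet{BGIKM23} does not extend to all bounded convex losses.
\end{enumerate}

\paragraph{Our approach.}
Moving a point a fraction $r$ of the way towards another point of $K$ raises a convex loss in $[0,1]$ by at most $r$, but may lower it by $1$. We therefore arrange nets of $K$ in a tree in which a leaf is never much better than its ancestors, although it may be much worse. We run exponential weights with larger learning rates deeper in the tree. The obstacle to large rates is the rounds in which a leaf is much worse than an ancestor, and we pay for these in one of two ways. The learner can occasionally play the ancestor outright, at a small cost in every round. This gives the rate $\Rate$. Alternatively it can \emph{probe the leaf against the ancestor}, and retreat only when that helps. With reliable probes this permits a learning rate of order $\sqrt J$ at the bottom of the tree, which gives regret $d\sqrt J$.

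\paragraph{Unknown noise.}
Full feedback shows whether each strict comparison was answered correctly. A majority vote decides whether to follow or invert the answers. The number of mistakes decides when to stop probing against ancestors.

\paragraph{Lower bounds.}
The adversary hides the comparator in nested caps of a parabola. Each scale hosts a fresh coin-tossing game, and the number of usable scales is the logarithm in $\Rate$. Against nearly perfect probes, it runs two games at once on different coordinates. The learner's single bit of information is used up by one game, so it must play the other almost blindly.

\section{Related Work}

The closest work is \citet{DGLR26}. From it we take the model, the use of shrunken copies $(1-r)u+rK$, and the idea of cancelling the second-order term of exponential weights \citep{CMS07} against the gain from the better of two independent samples. That gain also drives the ``reverse prophet inequality'' of \citet{BGIKM23}. The full-feedback algorithms of both papers compare two identically distributed points, whereas our bound for nearly perfect probes uses dependent, asymmetric pairs.

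Trees of exponential weights over nets are known as algorithmic chaining \citep{GG15,CGGG17}. The potential we use is that of nested exponential weights \citep{MMRZ22}. Chaining usually exploits that nearby leaves have nearly equal losses. Here siblings may differ by $1$, which is why we need Lemma~\ref{lem:step}.

Making the informative rounds rare, so that probes miss them, is the idea behind the lower bounds of \citet{RCC24} and \citet{DGLR26}. Multiscale constructions on a planar disk, followed by a product, were used by \citet{Zhang26} and \citet{TZ26} to prove an $\Omega(d\ln(1+T/d))$ bound on \emph{alternating} regret. Our instances have the same geometric outline, most visibly in Lemma~\ref{lem:spikes}. Those two papers do not consider probes.

\section{Main Algorithm and Regret Guarantees}\label{sec:main}

The algorithm runs in epochs. An epoch has an integer depth $n\ge1$ and a real parameter $m\ge1$, and is either \emph{cautious} or \emph{bold}. Throughout, $\eta=2^{-n}$.

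\paragraph{The tree.}
For $r\in(0,1]$, Lemma~\ref{lem:net} gives a set $N(r)\subset K$ of size at most $(4/r)^d$ in which every $u\in K$ has an \emph{anchor}: a point $v$ with $f(v)\le f(u)+r$ for all convex $f:K\to[0,1]$. Put $r_i=e^{-m}4^{-i}$. Level $0$ of the tree is a root, level $i\in\{1,\dots,n\}$ is $N(r_i/2)$, and the leaves, at level $n+1$, are $N(d/T)$. Nodes of level $1$ are children of the root, and every deeper node is a child of its anchor in the level above. Nodes with no leaf below them are deleted. Since $\sum_{j\ge i}r_j/2\le r_i$, every loss $f$ satisfies
\begin{equation}\label{eq:onesided}
f(w)\ge f(v)-r_i\qquad\text{if $v$ has level $i\in\{1,\dots,n\}$ and $w$ lies in its subtree.}
\end{equation}
We write $c_i=c_i(a)$ for the level-$i$ ancestor of a leaf $a$.

\paragraph{Nested exponential weights.}
Level $i<n$ has learning rate $\eta_i=2^i\eta/400$. Level $n$ has rate $\eta_n=1/400$ in a cautious epoch and $\eta_n=1/(400\eta)$ in a bold one. In both cases
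\begin{equation}\label{eq:sums}
\sum_{i=0}^{n-1}\eta_i\le\frac1{400},\qquad
\sum_{i=1}^{n-1}\eta_ir_i\le\frac{\eta e^{-m}}{400},\qquad
\eta_nr_n\le\frac{\eta e^{-m}}{400}.
\end{equation}
The potential $W(a)$ of a leaf is its cumulative loss in the current epoch. A node $v$ of level $i$, with set of children $\mathrm{ch}(v)$, has potential
\[
W(v)=-\frac1{\eta_i}\ln\Bigg(\frac1{|\mathrm{ch}(v)|}\sum_{w\in\mathrm{ch}(v)}e^{-\eta_iW(w)}\Bigg).
\]
To draw a leaf $a\sim p_t$, descend from the root, moving from $v$ to its child $w$ with probability proportional to $e^{-\eta_iW(w)}$. Let $\Delta_t$ be the increase of the root's potential caused by $f_t$.

\paragraph{Choosing the pair.}
In a cautious epoch, $y_1$ and $y_2$ are independent copies of the following point: draw $a\sim p_t$, output $c_i(a)$ with probability $8\eta_i$ for $1\le i\le n$, and otherwise output $a$. After the round, the learner computes $g_t=\E(f_t(y_1)-f_t(y_2))_+$, the expectation being over this draw. In a bold epoch, $y_1=a\sim p_t$ and
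\[
y_2=\begin{cases}
\text{an independent leaf }a'\sim p_t&\text{with probability }\eta/4,\\
c_i(a)&\text{with probability }16\eta_i,\quad1\le i<n,\\
c_n(a)&\text{otherwise.}
\end{cases}
\]

\paragraph{Probing and voting.}
The probing probability is $q=(k-k^{3/4})/T$ if $k\ge\max\{16,\sqrt T\}$, and $q=0$ otherwise. A probe is \emph{informative} if $f_t(y_1)\ne f_t(y_2)$. It is a \emph{mistake} if it is informative and the learner plays the worse point. Let $I$ and $M$ count the informative probes and the mistakes since round $1$, and put
\[
\omega(M)=2(1-q)+\sqrt{\ln(e+M/d)/J}.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Nested Exponential Weights with Ancestor Probes}\label{alg:main}
\KwIn{Body $K$, horizon $T$, budget $k$. The run ends after round $T$.}
\While(\tcp*[f]{bold stage}){$\omega(M)\le1/2$ \textup{and} $M\le2J+1+I/(8\sqrt J)$}{
Let $n$ be the largest integer with $2^{-n}\ge\omega(M)$\;
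If this value of $n$ is new, start a bold epoch with depth $n$ and $m=J4^{-n}$\;
Play one round\;}
\For(\tcp*[f]{cautious stage}){$n=1,2,\dots$}{
Start a cautious epoch with depth $n$ and $m=m_n:=\ln(e+T/(d4^n))$\;
Play rounds until the sum of $g_t$ over this epoch reaches $dm_n4^n$\;}
\BlankLine
\textbf{One round.} Draw $(y_1,y_2)$. With probability $q$, and if budget remains, probe the pair. After a probe, play the named point if earlier informative answers were right at least as often as wrong, and otherwise play the other point. Without a probe, play $y_1$. Observe $f_t$ and update $W$, $I$ and $M$.\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\subset\R^d$ be compact and convex with non-empty interior, and let $T\ge d$ and $0\le k\le T$. For every unknown $\delta\in[0,1]$ and all convex $f_1,\dots,f_T:K\to[0,1]$, Algorithm~\ref{alg:main} uses at most $k$ probes and satisfies
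\[
\E\,\Reg_T\le O\!\left(\Rate\cdot\Big(1-\frac kT+\sqrt\rho\Big)\right).
\]
\end{theorem}

We analyze the algorithm with the budget check removed. If $q>0$, Bernstein's inequality gives $\Prob(\mathrm{Bin}(T,q)>k)\le e^{-\sqrt k/2}$. So the check changes the expected loss by at most $Te^{-\sqrt k/2}\le k^2e^{-\sqrt k/2}=O(1)$.

Let $x_t^\circ$ be the point that would be played in round $t$, given the same pair and answer, by the rule that follows the answer if $\delta\le1/2$ and inverts it otherwise. Without a probe, $x_t^\circ=y_1$. For a fixed $u\in K$ we decompose
\begin{equation}\label{eq:decomp}
\sum_t\big(f_t(x_t)-f_t(u)\big)=
\underbrace{\sum_t\big(f_t(x_t)-f_t(x_t^\circ)\big)}_{\text{(A)}}+
\underbrace{\sum_t\big(f_t(x_t^\circ)-\Delta_t\big)}_{\text{(B)}}+
\underbrace{\sum_t\big(\Delta_t-f_t(u)\big)}_{\text{(C)}}.
\end{equation}

Two elementary facts will be used repeatedly. First, let
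\[
\phi(x)=x\ln\Big(e+\frac T{dx^2}\Big),\qquad \theta=\min\Big\{\frac1\gamma,\sqrt{\frac Td}\Big\}\ge1.
\]
With $w=e+T/(dx^2)$ we have $\phi'(x)=\ln w-2+2e/w\ge\ln2$, so $\phi$ is increasing. Also $\phi(cx)\le c\phi(x)$ for $c\ge1$. Checking the two possible values of $\theta$, we get
\begin{equation}\label{eq:phi}
\Rate=\Theta(d\phi(\theta)),\qquad J=\phi(1)\le\phi(\theta)\le\theta J.
\end{equation}
Second, $\lambda\ge\max\{1,J-\ln(1/\db)\}$, so
\begin{equation}\label{eq:rho}
\db\ge1/(32\sqrt J)\quad\Longrightarrow\quad\rho=\Omega(1).
\end{equation}

\subsection{Loss of the nested potential}

We first construct the nets. The averaging step in the proof is classical \citep{Stein56}.

\begin{lemma}\label{lem:net}
For $r\in(0,1]$ there is $N(r)\subset K$ with $|N(r)|\le(4/r)^d$ in which every point of $K$ has an anchor.
\end{lemma}
\begin{proof}
By Fubini's theorem,
\[
\int_K\vol\big(K\cap(2z-K)\big)\,dz=\int_K\vol\big((x+K)/2\big)\,dx=2^{-d}\vol(K)^2.
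\]
So for some $z\in K$, the symmetric convex set $B=(K-z)\cap(z-K)$ has volume at least $2^{-d}\vol(K)$. For $u\in K$, the set $B_u=(1-r)u+rz+\frac r2B$ lies in $K$ and has volume at least $(r/4)^d\vol(K)$. Take a maximal $U\subset K$ whose sets $B_u$ are pairwise disjoint, and let $N(r)=(1-r)U+rz$. Then $|N(r)|\le(4/r)^d$.

For any $u'\in K$, the set $B_{u'}$ meets $B_u$ for some $u\in U$, so $(1-r)(u-u')\in rB$. The point $v=(1-r)u+rz$ therefore lies in $(1-r)u'+rK$. Convexity gives $f(v)\le(1-r)f(u')+r\le f(u')+r$.
\end{proof}

The next lemma controls term (C).

\begin{lemma}\label{lem:potential}
Over the rounds of any epoch, and for every $u\in K$,
\[
\sum_t\big(\Delta_t-f_t(u)\big)\le O\!\left(\frac{dm}\eta+\frac{dJ}{\eta_n}\right).
\]
\end{lemma}
\begin{proof}
Potentials start at $0$, so $\sum_t\Delta_t$ is the final potential of the root. If $v$ has level $i$ and $w\in\mathrm{ch}(v)$, then $W(v)\le W(w)+\ln|\mathrm{ch}(v)|/\eta_i$. Apply this along the path to the leaf that anchors $u$, whose potential is at most $\sum_tf_t(u)+d$. The left-hand side is then at most
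\[
d+\sum_{i=0}^{n-1}\frac{400\,d\,(m+\ln8+(i+1)\ln4)}{2^i\eta}+\frac{d\ln(4T/d)}{\eta_n},
\]
which has the stated order.
\end{proof}

In the next three lemmas we fix a round and its past, and drop the index $t$. Expectations are over $a\sim p_t$ and the draw of the pair.

\begin{lemma}\label{lem:step}
Let $Y=Y(a)$ satisfy $0\le Y\le f(a)$ and $Y\ge f(c_i)-r_i$ for $1\le i\le n$. Suppose that its values at sibling leaves differ by at most $1/\eta_n$. Then for every $\mu\in[0,1]$,
\[
\Delta\ge\E Y-\frac\eta{20}\,\E|Y-\mu|-8\sum_{i=1}^n\eta_i\,\E\big(Y-f(c_i)\big)_+^2.
\]
\end{lemma}
\begin{proof}
Set $\Gamma_a=Y(a)$ at the leaves. At a node $v$ of level $i$, set $\Gamma_v=-\eta_i^{-1}\ln\E_we^{-\eta_i\Gamma_w}$, where $w$ is the random child chosen at $v$. The increments of $W$ obey the same monotone recursion with leaf values $f(a)\ge Y(a)$. Hence $\Delta\ge\Gamma_{\rm root}$.

Let $\bar Y_v=\E[Y\mid v]$ and $D_v=\bar Y_v-\Gamma_v$. By induction and Jensen's inequality, $0\le\Gamma_v\le\bar Y_v\le1$, so $D_v\in[0,1]$. At every level $\eta_i(\bar Y_v-\Gamma_w)\le1$; for $i=n$ this is the assumption on siblings. Since $e^x\le1+x+x^2$ for $x\le1$,
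\[
\Gamma_v\ge\E_w\Gamma_w-\eta_i\,\E_w(\Gamma_w-\bar Y_v)^2.
\]
Moreover $(\Gamma_w-\bar Y_v)^2\le2(\bar Y_w-\bar Y_v)^2+2D_w$. Therefore
\[
D_v\le(1+2\eta_i)\,\E_wD_w+2\eta_i\Var(Y\mid v).
\]
At the leaves $D_w=0$, and $\prod_{i<n}(1+2\eta_i)\le2$. Unrolling gives
\begin{equation}\label{eq:unroll}
\E Y-\Delta\le4\sum_{i=0}^n\eta_i\,\E\Var(Y\mid c_i).
\end{equation}

At the root, $\Var Y\le\E|Y-\mu|$. For $v$ of level $i\ge1$, let $\Pi$ be the projection onto $[f(v)-r_i,f(v)]$. Below $v$ we have $Y=\Pi Y+(Y-f(v))_+$ and $(\Pi Y-\Pi\mu)^2\le r_i|Y-\mu|$. Thus
\[
\Var(Y\mid v)\le\E\big[(Y-\Pi\mu)^2\mid v\big]\le2r_i\,\E\big[|Y-\mu|\mid v\big]+2\,\E\big[(Y-f(v))_+^2\mid v\big].
\]
Substitute this in \eqref{eq:unroll}. By \eqref{eq:sums}, the coefficient of $\E|Y-\mu|$ is $4\eta_0+8\sum_{i=1}^n\eta_ir_i\le\eta/20$.
\end{proof}

\subsection{Loss of the probed pair}

The two ways of drawing a pair pay for the last sum in Lemma~\ref{lem:step} differently. A cautious epoch pays by playing ancestors.

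\begin{lemma}\label{lem:cautious}
In a cautious epoch, $\E f(y_1)\le\Delta+\eta g+\eta e^{-m}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:step} with $Y=f(a)$ and $\mu=\E f(y_1)$. By \eqref{eq:onesided}, $(f(a)-f(c_i))_+^2\le f(a)-f(c_i)+r_i$. Hence
\[
\E Y-8\sum_{i=1}^n\eta_i\,\E(Y-f(c_i))_+^2\ge\E f(y_1)-8\sum_{i=1}^n\eta_ir_i\ge\E f(y_1)-\eta e^{-m}.
\]
Given $a$, the point $y_1$ equals $a$ with probability at least $1/2$. So
$\E|Y-\mu|\le2\E|f(y_1)-\mu|\le2\E|f(y_1)-f(y_2)|=4g$.
\end{proof}

A bold epoch pays by probing against ancestors. The following inequality has no error term, although the bottom learning rate grows like $1/\eta$.

\begin{lemma}\label{lem:bold}
In a bold epoch, for every $\chi\in[1-\eta/2,1]$,
\[
\E f(y_1)-\chi\,\E\big(f(y_1)-f(y_2)\big)_+\le\Delta.
\]
\end{lemma}
\begin{proof}
Define
\[
z=(f(a)-f(c_n))_+,\qquad U=f(a)-z=\min\{f(a),f(c_n)\},\qquad\zeta=\min\{z,\eta\},
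\]
and note that $\eta z\le\zeta$. Let $G_0=\E(f(a)-f(a'))_+$ and $G=\sum_{i=1}^{n-1}\eta_i\,\E(U-f(c_i))_+$.

\smallskip\noindent\textbf{Step 1: the potential.}
Take $Y=U+\zeta\le f(a)$ and $\mu=\E f(a)$. By \eqref{eq:onesided}, $Y\ge U\ge f(c_i)-r_i$ for all $i$. Also $Y\in[f(c_n)-r_n,f(c_n)+\eta]$, an interval of length at most $2\eta\le1/\eta_n$. So Lemma~\ref{lem:step} applies. Its error terms satisfy
\begin{gather*}
\E|Y-\mu|\le2G_0+\E z,\qquad (Y-f(c_n))_+^2=\zeta^2\le\eta\zeta,\\
(Y-f(c_i))_+^2\le(U-f(c_i))_++\zeta\qquad(i<n).
\end{gather*}
By \eqref{eq:sums}, these three terms cost at most $\frac1{20}$, $\frac8{400}$ and $\frac8{400}$ times $\E\zeta$, beyond their contributions in $G_0$ and $G$. Hence
\begin{equation}\label{eq:bold1}
\Delta\ge\E U+0.91\,\E\zeta-\frac\eta{10}G_0-8G.
\end{equation}

\noindent\textbf{Step 2: the probe.}
For $1\le i<n$,
\[
(f(a)-f(c_i))_+\ge z+(U-f(c_i))_+-\min\{z,r_i\}.
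\]
Indeed, if $U\ge f(c_i)$ the left-hand side equals $z+U-f(c_i)$. Otherwise it is at least $(z-r_i)_+$, because $U\ge f(c_i)-r_i$. By \eqref{eq:sums}, $\sum_{i=1}^{n-1}16\eta_i\min\{z,r_i\}\le0.04\,\zeta$. Averaging over the choice of $y_2$ gives
\[
\E(f(y_1)-f(y_2))_+\ge\Big(1-\frac\eta4\Big)\E z+\frac\eta4G_0+16G-0.04\,\E\zeta.
\]
Now $3/4\le\chi\le1$ and $\chi(1-\eta/4)z\ge z-\frac34\eta z\ge z-\frac34\zeta$. Since $\E f(y_1)=\E U+\E z$,
\[
\E f(y_1)-\chi\,\E(f(y_1)-f(y_2))_+\le\E U+0.79\,\E\zeta-\frac\eta{10}G_0-8G.
\]
Comparing with \eqref{eq:bold1} proves the lemma.
\end{proof}

We now bring in the noise. Write $\E_t$ and $\Prob_t$ for conditioning on the history before round $t$. On an informative probe, $x_t^\circ$ is the worse point with probability $\db$. With $\partial_t=f_t(y_1)-f_t(y_2)$, this gives two forms of the same identity:
\begin{align}
\E_tf_t(x_t^\circ)&=\E_tf_t(y_1)-q\,\E_t(\partial_t)_++q\db\,\E_t|\partial_t|\label{eq:noise1}\\
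&=\E_tf_t(y_1)-q\beta\,\E_t(\partial_t)_+-q\db\,\E_t\partial_t.\label{eq:noise2}
\end{align}
Whichever way the vote goes, an informative probe is a mistake with probability at least $\db$, so
\begin{equation}\label{eq:mistake}
q\db\,\Prob_t(\partial_t\ne0)\le\Prob_t(\text{mistake in round }t).
\end{equation}
Let $M^\circ$ count the informative probes on which $x_t^\circ$ is the worse point.

\begin{lemma}\label{lem:vote}
Term \textup{(A)} has expectation at most $\min\{3/\beta,\beta T\}$. Moreover, $M\le2M^\circ+1$ at all times.
\end{lemma}
\begin{proof}
The correctness indicators of successive informative probes can be drawn in advance as an i.i.d.\ sequence. By Hoeffding's inequality, the vote after $j$ of them differs from the rule defining $x_t^\circ$ with probability at most $e^{-j\beta^2/2}$. An informative probe under such a vote adds $\beta|\partial_t|\le\beta$ to (A) in conditional expectation, and other rounds add nothing. The total is at most $\beta T$, and at most $\beta\sum_{j\ge0}e^{-j\beta^2/2}\le3/\beta$.

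Consider the counts of right and of wrong informative answers. One of them is $M^\circ$, so the smaller is at most $M^\circ$. A mistake made while the counts differ raises the smaller count. The counts are tied before at most $M^\circ+1$ informative probes. Hence $M\le2M^\circ+1$.
\end{proof}

\subsection{Proving the regret bound}

Let $\tau$ be the last round of the bold stage, with $\tau=0$ if that stage is empty. Let $I_\tau$ and $M_\tau$ be the counters after round $\tau$. The event $\{t\le\tau\}$ is determined before round $t$. We bound (B)$+$(C) in each stage.

\begin{lemma}\label{lem:stage1}
The quantity $\E\sum_{t\le\tau}(f_t(x_t^\circ)-f_t(u))$ is at most $O(dJ)$. If $\db\le1/(4\sqrt J)$, it is also at most $O(dJ\,\E\omega(M_\tau))$.
\end{lemma}
\begin{proof}
In a bold epoch $m=J\eta^2$, so Lemma~\ref{lem:potential} bounds its share of (C) by $O(dJ\eta)$. The values of $\eta$ in different epochs are distinct powers of two, each at most $\min\{1/2,2\omega(M_\tau)\}$. On every sample path, therefore,
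\begin{equation}\label{eq:geom}
\sum_{\text{bold epochs}}dJ\eta\le4dJ\min\{1,\omega(M_\tau)\}.
\end{equation}
It remains to bound (B).

Suppose $\db\le1/(4\sqrt J)$. Then $1-q\beta\le1-q+2\db\le\omega(M)/2\le\eta/2$, so Lemma~\ref{lem:bold} applies with $\chi=q\beta$. When $y_2$ is an independent leaf, $\partial_t$ has mean zero. When $y_2$ is an ancestor, $-\partial_t\le e^{-m}$ by \eqref{eq:onesided}. So \eqref{eq:noise2} and \eqref{eq:mistake} give
\[
\E_tf_t(x_t^\circ)\le\Delta_t+e^{-m}\,\Prob_t(\text{mistake in round }t).
\]
At the start of each round of an epoch, $m\ge J\omega(M)^2\ge\ln(e+M/d)$. The epoch thus contains at most $de^m+1$ mistakes. Weighted by $e^{-m}$, they total at most $2d\le2dJ\eta$. Both claims now follow from \eqref{eq:geom}.

Suppose instead $\db>1/(4\sqrt J)$. Lemma~\ref{lem:bold} still applies with $\chi=q$. By \eqref{eq:noise1} and \eqref{eq:mistake}, the stage contributes at most $\E M_\tau$ to the expectation of (B). The loop condition gives $M_\tau\le2J+2+I_\tau/(8\sqrt J)$, while \eqref{eq:mistake} gives $\E I_\tau\le4\sqrt J\,\E M_\tau$. Hence $\E M_\tau\le4J+4$.
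\end{proof}

\begin{lemma}\label{lem:stage2}
Given the history up to round $\tau$, the expectation of $\sum_{t>\tau}(f_t(x_t^\circ)-f_t(u))$ is at most $O(\Rate)$.
\end{lemma}
\begin{proof}
Assume $\tau<T$. Given $\tau$, the cautious epochs and the values $g_t$ and $\Delta_t$ are deterministic. Here $\E_t\partial_t=0$, so \eqref{eq:noise2} and Lemma~\ref{lem:cautious} give
\[
\E_tf_t(x_t^\circ)\le\Delta_t+\eta g_t+\eta e^{-m}-q\beta g_t.
\]
In epoch $n$ we have $m_n2^n=\phi(2^n)\ge J$, $\sum_tg_t\le dm_n4^n+1$ and $T\eta e^{-m_n}\le d2^n$. With Lemma~\ref{lem:potential}, the epoch contributes at most $O(d\phi(2^n))-q\beta\sum_tg_t$.

Let $\nu$ be the last epoch in which a round is played. Since $m_n\le m_\nu+(\nu-n)\ln4$, we have $\sum_{n\le\nu}\phi(2^n)=O(\phi(2^\nu))$. If $\nu=1$, the total is $O(dJ)=O(\Rate)$. If $\nu\ge2$, epoch $\nu-1$ was completed, so
\[
T\ge\sum_{t>\tau}g_t\ge dm_\nu4^{\nu-1}=2^{\nu-2}d\phi(2^\nu).
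\]
Thus $2^\nu\le2\sqrt{T/d}$, and the total is at most $d\phi(2^\nu)(C-q\beta2^{\nu-2})$ for an absolute constant $C$. This is non-positive unless $2^\nu=O(\min\{1/(q\beta),\sqrt{T/d}\})$.

That minimum is at most $16\theta$. Indeed, if $q>0$ then $q\beta\ge\gamma/2$, and if $q=0$ then $\gamma\sqrt{T/d}\le k/\sqrt T\le16$. The total is therefore $O(d\phi(\theta))=O(\Rate)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:vote}, term (A) has expectation at most $\min\{3/\gamma,\sqrt{3T}\}\le3d\theta=O(\Rate)$. Together with Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} and \eqref{eq:phi}, this gives $\E\,\Reg_T\le O(\Rate)$ in all cases.

That proves the theorem whenever $1-k/T+\sqrt\rho=\Omega(1)$. In view of \eqref{eq:rho} and $\rho\ge1/J$, we may now assume
\[
k\ge T/2,\qquad T>32,\qquad\db\le1/(32\sqrt J).
\]
Then $\gamma=\Omega(1)$, so $\Rate=\Theta(dJ)$ and (A) has expectation $O(1)$. Also $1-q\le1-k/T+T^{-1/4}$, and $T^{-1/4}=O(J^{-1/2})=O(\sqrt\rho)$. Lemma~\ref{lem:vote} gives $\E M_\tau\le2\db T+1$. Since $\omega$ is increasing and concave,
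\begin{equation}\label{eq:omega}
\E\omega(M_\tau)\le\omega(2\db T+1)=O\big(1-k/T+\sqrt\rho\big).
\end{equation}

The cautious stage is reached only if one of the two loop conditions fails. By Markov's inequality, the first fails with probability at most $2\E\omega(M_\tau)$. If the second fails, then $M^\circ>J+I/(16\sqrt J)$ at that time, by Lemma~\ref{lem:vote}. The process $\exp(M^\circ-I/(16\sqrt J))$ is a non-negative supermartingale starting at $1$, because $1+(e-1)\db\le e^{1/(16\sqrt J)}$. By Ville's maximal inequality, it exceeds $e^J$ with probability at most $e^{-J}\le\sqrt\rho$.

Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} now bound the expected regret by
\[
O(1)+O\big(dJ\,\E\omega(M_\tau)\big)+O(\Rate)\big(2\E\omega(M_\tau)+\sqrt\rho\big).
\]
Since $dJ\sqrt\rho\ge1$, the theorem follows from \eqref{eq:omega}.
\end{proof}

\section{Concluding Remarks}

For $d\ge2$, the minimax regret with pairwise probes is of order $\Rate$ exactly when $1-k/T+\rho$ is bounded away from zero. Outside this range, probing against ancestors gives a smaller regret, down to $O(d\sqrt{\ln T})$.

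Two questions remain. For nearly perfect probes our bounds do not match up to constants. They differ by up to a factor $\ln\ln T$ when $d\ge\ln\ln T$, and for fixed $d$ they determine the exponent of $\ln T$ only within $14/d$. Also, our algorithm stores nets of size exponential in $d$, and we do not know how to attain \eqref{eq:up} in polynomial time.

\appendix
\section{Lower Bounds}\label{sec:lb}

Let $D=\{(x,y):x^2\le y\le1\}$. Let $K_d$ be the product of $\lfloor d/2\rfloor$ copies of $D$, with one further factor $[0,1]$ if $d$ is odd. We keep the notation of Section~\ref{sec:intro}, together with $\phi$ and $\theta$. All other symbols are local to this appendix.

\begin{theorem}\label{thm:lower}
Let $T\ge d\ge2$, $0\le k\le T$ and $\delta\in[0,1]$. For every algorithm with at most $k$ pairwise $\delta$-noisy probes, even one that knows $\delta$, there is a fixed sequence of continuous convex losses $f_t:K_d\to[0,1]$ on which
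\[
\E\,\Reg_T\ge\Omega\!\left(\Rate\cdot\Big(1-\frac kT+\rho+\frac{\rho^{1/2+14/d}}{\ln(e/\rho)}\Big)\right).
\]
\end{theorem}
\begin{proof}
If $\theta\ge32$, Lemma~\ref{lem:coins} gives $\Omega(\Rate)$, and the inner bracket is at most $3$. Otherwise $\Rate=O(dJ)$ by \eqref{eq:phi}. Lemma~\ref{lem:spikes} then gives the first two terms, since $1-\gamma\ge1-k/T$ and $\lambda=J\rho$. The third term is $O(\rho)$ if $d<4$ or if $\rho$ exceeds an absolute constant. In the remaining case it is given by Lemma~\ref{lem:mask}.
\end{proof}

Each of the three lemmas uses a random loss sequence drawn independently of the learner, so averaging yields a fixed hard sequence. We describe non-negative losses $F$ and divide by an upper bound on $F$ at the end. Rounds not used by a construction have zero loss.

\paragraph{What a probe can do.}
Fix the learner's random bits, and reveal to it all earlier random choices of the adversary. A probe has two possible answers, so the learner plays one of two points $a,a'$ determined by the past. Without a probe, $a=a'$. Whatever the current loss $F$ is, each answer has probability at least $\db$. The learner's conditional expected loss is therefore at least $\E\Phi(F)$, where
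\[
\Phi(F)=\beta\min\{F(a),F(a')\}+\db\,\big(F(a)+F(a')\big).
\]
The functional $\Phi$ is superadditive, and $\Phi(F)\ge\min\{F(a),F(a')\}$. Since $2\db=1-\beta$, we also have
\begin{equation}\label{eq:blind}
\inf_{z\in K_d}\E F(z)\ge\mu\quad\Longrightarrow\quad
\E\Phi(F)\ge\mu\,\big(1-\beta\,\mathbf 1\{\text{the round is probed}\}\big).
\end{equation}

\paragraph{Blocks.}
Call each copy of $D$ a \emph{block}. A block carries an interval $[c-w,c+w]$, initially $[-1,1]$, which the adversary shrinks over time. The current interval defines two affine functions of the block's coordinates and a convex \emph{barrier}:
\[
\xi=\frac{x-c}w,\qquad Q=\frac{y-2cx+c^2}{w^2},\qquad h=(Q-1)_+.
\]
On $D$ we have $\xi^2\le Q\le4/w^2$, and for the initial interval $h\equiv0$. The comparator $u$ has coordinates $(x,x^2)$ in each block, where $x$ is the midpoint of that block's final interval. For every interval used, $Q(u)=\xi(u)^2\le1$ and $h(u)=0$.

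\paragraph{Spikes.}
Fix an integer $B\ge4$. Split $[-1,1]$ into $B$ equal closed intervals and choose one of them, $A$, uniformly. A \emph{$B$-spike} is the convex function
\[
s=\big(B\operatorname{dist}(\xi,A)-Q/2\big)_+.
\]
After issuing it, the adversary shrinks the block's interval to $c+wA$, so that $s(u)=0$. Since $\operatorname{dist}(\xi,A)\le1+|\xi|$ and $Q\ge\xi^2$, we have $s\le B+B^2/2\le B^2$. At most three of the $B$ intervals lie at distance less than $2/B$ from a given number. Hence, for a fixed point $z$,
\begin{equation}\label{eq:spike}
h(z)<1\quad\Longrightarrow\quad\Prob\big(s(z)\ge1\big)\ge1-3/B.
\end{equation}

\paragraph{Coins.}
A \emph{coin} is the convex function $\psi_\sigma=(2-\sigma\xi-Q)_+$, where $\sigma$ is a uniform sign. It satisfies
\[
0\le\psi_\sigma\le9/4,\qquad\E_\sigma\psi_\sigma\ge2-Q\ge1-h,\qquad\psi_\sigma(u)=2-\sigma\xi(u)-Q(u).
\]
Coins are issued in \emph{phases}. A phase uses one block and keeps its interval fixed. Let $N$ be the number of its coins and $S$ the sum of their signs. When the phase ends, the interval shrinks to the part where $\operatorname{sign}(S)\,\xi\in[1-\alpha,1]$. Here $\alpha$ is a parameter and $\operatorname{sign}(0)=1$. This multiplies $w$ by $\alpha/2$, and for the functions $\xi,Q$ of the phase it ensures
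\begin{equation}\label{eq:phase}
S\,\xi(u)\ge(1-\alpha)|S|,\qquad1-2\alpha\le Q(u)\le1.
\end{equation}
In our constructions $S$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables with $\E S^2=v\ge1$. Then $\E S^4\le v+3v^2\le4v^2$, and H\"older's inequality gives
\begin{equation}\label{eq:walk}
\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt v/2.
\end{equation}

The first construction handles scarce or unreliable probes.

\begin{lemma}\label{lem:coins}
If $\theta\ge32$, the adversary can force expected regret $\Omega(\Rate)$.
\end{lemma}
\begin{proof}
Let $\ell=1+\lfloor\log_{512}(T/(d\theta^2))\rfloor$ and $P=\lfloor d/2\rfloor\ell\le T$. Run $P$ phases, $\ell$ in each block, with $\alpha=1/8$. Each has length $L=\lfloor T/P\rfloor\ge T/(2P)$. Put $v=(\theta/32)^2\ge1$ and $\eps=v/L\le\ell dv/T$. In each round of a phase the loss is
\[
F=\eps Q+Z\psi_\sigma,
\]
with $Z\sim\mathrm{Bernoulli}(\eps)$ and $\sigma$ drawn afresh. We have $Q\le4\cdot256^{\ell-1}$ and
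\[
4\cdot256^{\ell-1}\eps\le512^{\ell-1}d\theta^2/T\le1,
\]
so $\eps\le1$ and $F\le4$.

Every fixed point has expected loss at least $2\eps$. By \eqref{eq:blind}, the learner's total expected loss is at least $2\eps(PL-\beta k)\ge P(2v-4\gamma v)$.

In one phase the comparator loses $2N-S\xi(u)+(v-N)Q(u)$. Since $\E N=v$ and $\Var N\le v$, \eqref{eq:phase} gives
\[
\E\big[(v-N)Q(u)\big]=\E\big[(v-N)(Q(u)-1)\big]\le\sqrt v/4.
\]
By \eqref{eq:phase} and \eqref{eq:walk}, its expected loss in the phase is at most $2v-\frac7{16}\sqrt v+\frac14\sqrt v$. As $\gamma\sqrt v\le1/32$, the expected regret is at least
\[
P\Big(\frac3{16}\sqrt v-4\gamma v\Big)\ge\frac{P\sqrt v}{16}=\Omega(d\phi(\theta)).
\]
Divide the losses by $4$ and apply \eqref{eq:phi}.
\end{proof}

In the second construction the comparator has zero loss, so the learner can never recover what it loses.

\begin{lemma}\label{lem:spikes}
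The adversary can force expected regret $\Omega(d(1-\gamma)J)$, and also $\Omega(d\lambda)$.
\end{lemma}
\begin{proof}
For $\kappa\in\{1,\db\}$, let $\ell=1+\lfloor\log_{128}\max\{1,\kappa T/d\}\rfloor$, $P=\lfloor d/2\rfloor\ell$ and $\eps=P/(2T)\le1$. The adversary visits the blocks in order and leaves each after $\ell$ spikes. Call a round \emph{active} if fewer than $P$ spikes precede it. In an active round the loss is
\[
F=(\eps/\kappa)\,h+Zs,
\]
where $Z\sim\mathrm{Bernoulli}(\eps)$ and the $8$-spike $s$ is issued only if $Z=1$. If $\ell=1$, then $h\equiv0$ and the first term is omitted. Otherwise $h\le4\cdot64^{\ell-1}$, so $\eps h\le128^{\ell-1}d/T\le\kappa$. Thus $F\le65$ and $F(u)=0$. By Markov's inequality, all $T$ rounds are active with probability at least $1/2$.

Take $\kappa=1$. At a fixed point, either $h\ge1$ or \eqref{eq:spike} applies, so the expected loss in an active round is at least $\eps/2$. By \eqref{eq:blind}, the learner's expected loss is at least $\frac\eps2\cdot\frac12(T-\beta k)=P(1-\gamma)/8$. Here $P=\Omega(dJ)$.

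Take $\kappa=\db$. If $h(a)\ge1$ or $h(a')\ge1$, then $\Phi(F)\ge\eps$. Otherwise, by \eqref{eq:spike}, a spike is at least $1$ at both points with probability at least $1/4$. So each active round costs at least $\eps/4$ in expectation, and the total is at least $P/16$. Here $P=\Omega(d\lambda)$. In both cases, divide the losses by $65$.
\end{proof}

The last construction issues spikes and coins together. To avoid the barriers, one of the learner's two points must be exposed to spikes. That point is almost always hit when a coin arrives, so the learner cannot also use its probe to react to the coin.

\begin{lemma}\label{lem:mask}
Let $d\ge4$ and $X=e/\rho$. If $X$ exceeds a suitable absolute constant, then for every $k\le T$ the adversary can force expected regret
\[
\Omega\big(dJ\sqrt\rho\;X^{-14/d}/\ln X\big).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: parameters.}
Put $p=\lfloor d/4\rfloor\ge d/7$ and
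\[
\ell=\max\Big\{1,\Big\lfloor\frac\lambda{20\ln X}\Big\rfloor\Big\},\quad
n=\Big\lfloor\frac J{20\,\ell\ln X}\Big\rfloor,\quad
b=\min\{p,\lceil\ln n\rceil\},\quad B=\lceil3n^{1/b}\rceil.
\]
Since $\lambda/(40\ln X)\le\ell\le\lambda$, we have $X/(20e\ln X)-1\le n\le X$. In particular $n\ge576$ for large $X$. It follows that
\begin{equation}\label{eq:par1}
\ell n\ln n\le J/20,\qquad\ell\ln n\le\lambda/20\ \text{ if }\ell\ge2,\qquad\ell\sqrt n=\Omega\big(\sqrt{J\lambda}/\ln X\big).
\end{equation}
Also $3n^{1/b}\le B\le4n^{1/b}$, so
\begin{equation}\label{eq:par2}
(3/B)^b\le1/n,\qquad b\ln B\le3\ln n,\qquad4\le B\le4eX^{7/d}.
\end{equation}

\noindent\textbf{Step 2: the losses.}
Reserve $p$ blocks for coins, and run $\ell$ phases in each with $\alpha=1/n$. A phase consists of $n$ \emph{slots}, each of length $L=\lfloor T/(p\ell n)\rfloor$. By \eqref{eq:par1}, $p\ell n\le dJ/20\le T$, so $L\ge1$. Put $\eps=1/L\le\ell nd/T$. From $p$ further blocks form $\lfloor p/b\rfloor\ge p/(2b)$ groups of $b$ blocks. Assign the slots to these groups cyclically, so that each group serves at most $2b\ell n$ slots.

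In a slot, let $h$ be the barrier of the current coin block, and let $H$ be the maximum of the barriers of the slot's group. The loss is
\[
F=\frac\eps{\db}\,h+F',\qquad F'=\eps H+Z\Big(\psi_\sigma+3\max_{j\le b}s_j\Big).
\]
Here $Z\sim\mathrm{Bernoulli}(\eps)$, and $s_1,\dots,s_b$ are independent $B$-spikes in the blocks of the group. The coin and the spikes are issued only if $Z=1$. After the first round with $Z=1$, the rest of the slot is inactive and has zero loss. If $\ell=1$, then $h\equiv0$ and the term in $h$ is omitted.

We check that the losses are bounded. By \eqref{eq:par1} and \eqref{eq:par2}, $H\le4B^{4b\ell n}\le4e^{12J/20}$ and $\ell n\le e^{J/20}$. Since $J\ge20$,
\[
\eps H\le\frac{4e^{13J/20}}{e^J-e}\le1.
\]
If $\ell\ge2$, then $\lambda\ge40$ and $h\le4(2n)^{2\ell-2}\le n^{4\ell}$. Using $\ell n\le n^\ell$,
\[
\frac{\eps h}{\db}\le\frac{n^{5\ell}}{\db T/d}\le\frac{e^{\lambda/4}}{e^\lambda-e}\le1.
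\]
Therefore $F\le2+9/4+3B^2\le4B^2$.

\smallskip\noindent\textbf{Step 3: the learner's loss.}
We claim that $\E\Phi(F)\ge\eps(1-1/n)$ in every active round. This is clear if $H(a)\ge1$ and $H(a')\ge1$. Otherwise, by symmetry, assume $H(a)<1$. Superadditivity gives
\[
\Phi(F)\ge\eps h(a')+\min\{F'(a),F'(a')\}.
\]
Consider the event that $Z=1$ and $\max_js_j(a)\ge1$. It is independent of $\sigma$, and by \eqref{eq:spike} and \eqref{eq:par2} it has probability at least $\eps(1-1/n)$. On this event $F'(a)\ge3$, so the minimum is at least $\psi_\sigma(a')$. Hence
\[
\E\Phi(F)\ge\eps h(a')+\eps\Big(1-\frac1n\Big)\big(1-h(a')\big)\ge\eps\Big(1-\frac1n\Big),
\]
as claimed. A slot contains a coin with probability $\pi=1-(1-1/L)^L\ge1/2$, and its expected number of active rounds is $\pi/\eps$. So the learner's expected loss in a phase is at least $n\pi-1$.

\smallskip\noindent\textbf{Step 4: the comparator's loss.}
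Barriers and spikes vanish at $u$. By \eqref{eq:phase} and $|S|\le N\le n$, the loss of $u$ in a phase is
\[
N(2-Q(u))-S\xi(u)\le N+3-|S|.
\]
We have $\E N=n\pi$, and \eqref{eq:walk} gives $\E|S|\ge\sqrt n/3$. Each phase therefore contributes expected regret at least $\sqrt n/3-4\ge\sqrt n/6$. After dividing the losses by $4B^2$, the $p\ell$ phases give at least $p\ell\sqrt n/(24B^2)$. The lemma follows from \eqref{eq:par1}, \eqref{eq:par2} and $\sqrt{J\lambda}=J\sqrt\rho$.
\end{proof}

\end{document}
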